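# Instance-Optimal Differentially Private Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hladík and Tětek showed how to release a minimum spanning tree privately with error that is universally optimal up to a factor $O(\log n)$. Universal optimality adapts to the public graph, but it still takes the worst case over the private weights.

We give mechanisms that are optimal with respect to both the graph and the weights, up to a constant factor and an additive $O(1/\varepsilon)$. On every input, they compete with the best $\varepsilon$-differentially private mechanism that is told each weight in advance to within $\pm r$. For the $\ell_1$ neighbor relation, $r=O(\log n/\varepsilon)$ suffices. For the $\ell_\infty$ relation, $r$ is determined by the number of trees that are optimal near the input. The result holds for every $\ell_p$ relation, and in general the radius cannot be reduced by more than a constant factor. The mechanisms run in expected time $\tilde O(mn^{0.1})$. Universal optimality without the logarithmic factor follows as the limiting case $r\to\infty$.

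## 1 Introduction

Consider a public graph $G$ with $n$ vertices, $m$ edges and private edge weights. We want to publish a spanning tree whose weight is close to that of a minimum spanning tree (MST). This model is due to Sealfon [Sea16].

Hladík and Tětek [HT25] studied it one graph at a time. Let $D$ be the largest value of $|S\setminus T|$ over spanning trees $S,T$ of $G$. They proved that the optimal error lies between $\Omega(D/\varepsilon)$ and $O(D\log n/\varepsilon)$ for the $\ell_1$ neighbor relation, and between $\Omega(D^2/\varepsilon)$ and $O(D^2\log n/\varepsilon)$ for $\ell_\infty$. The exponential mechanism attains both upper bounds in time $O(n^\omega)$.

This guarantee loses a logarithm, and it refers only to the hardest weights on $G$. The second loss can be much larger than the first. Section 7 gives an input on which the exponential mechanism has error $\Omega(n^2/\varepsilon)$, as universal optimality permits, while our mechanism has error $O(1/\varepsilon)$.

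We remove both losses. Let $\mathrm{OPT}(w,r)$ be the smallest error that an $\varepsilon$-differentially private mechanism can guarantee on all weight vectors within $\pm r$ of $w$ in each coordinate. This competitor may be designed for $G$, $w$ and $r$. Our main result, Theorem 2.2, gives one mechanism whose error at every $w$ is
$$O\big(\mathrm{OPT}(w,r)+1/\varepsilon\big)$$
for all $r$ above an explicit threshold. Some threshold is needed, since $\mathrm{OPT}(w,0)=0$.

For $\ell_1$, the mechanism is Sealfon's. For $\ell_p$ with $1<p\le\infty$, it is new. As a by-product, we settle the suspicion of [HT25] that their exponential mechanism is universally optimal. This is true for $\ell_1$ and false for $\ell_\infty$.

### 1.1 Technical Overview

Both of our bounds concern the trees that are an MST for some weights near $w$. We measure this set by the logarithm $H$ of its size and by a random width $W$, defined in Section 2.3.

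**Lower bound.** We round $w$ to a grid, which turns near-ties into ties, and add bounded random noise. The noise makes the optimum lighter by an amount proportional to $W$. An integration by parts shows that a private mechanism collects only a small part of this gain.

**Reduction to matroids.** We cannot directly apply matroid arguments to the trees that are optimal near $w$. We show that two roundings of $w$ control this set. The MSTs of each rounding are the bases of a matroid.

**Upper bound.** The new mechanism computes $O(\log n)$ noisy MSTs, halving the noise each time. Each round charges a growing penalty for leaving the previous tree. Only edges that change cost privacy, so the few choices that need accurate weights can get them cheaply. A final test certifies the result, which lets us search for the right error level without knowing $W$.

### 1.2 Related Work

| Relation | [HT25]: fixed graph, worst weights | Here: fixed graph and weights | Condition on $r$ |
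|---|---|---|---|
| $\ell_1$ | $\Omega(D/\varepsilon)$, $O(D\log n/\varepsilon)$ | $H/\varepsilon$ | $\ln n/r\le c\varepsilon$ |
| $\ell_\infty$ | $\Omega(D^2/\varepsilon)$, $O(D^2\log n/\varepsilon)$ | $W^2/\varepsilon$ | $\int_r^\infty H(s)s^{-2}ds\le c\varepsilon$ |
| $\ell_p$ | none | $W^{2-1/p}/\varepsilon$ | $\Lambda(r)\le c\varepsilon$ |

*Table 1. Up to constants, the third column bounds $\mathrm{OPT}(w,r)$ from below and, after adding $1/\varepsilon$, bounds our error from above. Here $H$ and $W$ are taken at a radius $\Theta(r)$.*

**Private spanning trees.** The closest work is [HT25]. Later, Pagh, Retschmeier, Wu and Zhang [PRWZ25] showed that the worst-case error for $\ell_\infty$ under approximate privacy grows as $\tilde\Theta(n^{3/2})$. Imola, Pagh and Retschmeier [IPR26] proved an $\Omega(n\log(m/n)/\varepsilon)$ bound for $\ell_1$ on worst-case graphs, and they present a matching analysis of Sealfon's mechanism. They also prove $\Omega(n/\varepsilon)$ on highly connected graphs. Their lower bounds extend to approximate privacy. All of these results take the worst case over the weights.

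**Instance optimality.** Our benchmark is a local minimax risk. Such benchmarks were studied in differential privacy by Asi and Duchi [AD20] and by Huang, Liang and Yi [HLY21]. Feldman, McMillan, Sivakumar and Talwar [FMST24] also use competitors that know the input approximately.

**Borrowed techniques.** The lower bound follows the pattern of fingerprinting and score attacks [SU17, CWZ23]. The privacy proof combines the noisy threshold of the sparse vector technique [DNRRV09] with a noise-shifting argument like the one used for cuts in [CDFZ24]. The outer loop of our mechanism is the private testing scheme of Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS23], which builds on [LT19]. We also use an inequality of Barvinok and Samorodnitsky [BS07].

### 1.3 Future Work

We treat only pure privacy, and our constants depend on $p$. It would be interesting to remove either restriction. We also do not know the smallest radius that works on each individual input. Section 7 proves tightness of the radius only on cliques.

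## 2 Preliminaries

The graph $G=(V,E)$ is simple, connected and not a tree, so $n\ge3$. We fix $\varepsilon\in(0,1]$ and $p\in[1,\infty]$, and define $q$ and $\kappa\in[1/2,1]$ by
$$1/p+1/q=1,\qquad 1/\kappa=1+1/q=2-1/p .$$
The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide factors that depend only on $p$. Scalar functions act on vectors coordinatewise, and $x(S)=\sum_{e\in S}x_e$. The function $\mathrm{clip}_s$ truncates to $[-s,s]$, and $\mathrm{Lap}(s)$ is the Laplace distribution of scale $s$. Real arithmetic and sampling have unit cost.

### 2.1 Differential Privacy

Let $\mathcal T(G)$ be the set of spanning trees. A mechanism $\mathcal A$ maps $w\in\mathbb R^E$ to a random spanning tree. It is *$\varepsilon$-DP* if
$$\Pr[\mathcal A(w)=T]\le e^\varepsilon\Pr[\mathcal A(w')=T]\quad\text{for all $T$, whenever }\|w-w'\|_p\le1 .$$
We write $\mathrm{gap}_w(T)=w(T)-\min_S w(S)$ and $\mathrm{err}(\mathcal A,w)=\mathbb E\,\mathrm{gap}_w(\mathcal A(w))$.

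### 2.2 Spanning Trees

Let $d(S,T)=|S\setminus T|$, which is a metric on $\mathcal T(G)$. Let $z_T$ be the indicator vector of $E\setminus T$, so that $z_T(S)=d(S,T)$. A *swap* replaces one edge of a tree to give another tree. We write $\mathcal B(u)$ for the set of all MSTs under $u$. We write $\mathrm{MST}(u)$ for the one that Kruskal's algorithm finds when ties are broken by a fixed edge order.

We use three standard facts. A tree is an MST exactly when no swap makes it lighter. Changing one weight changes $\mathrm{MST}(u)$ by at most one swap. The set $\mathcal B(u)$ is the set of bases of a matroid.

For nonempty $\mathcal F\subseteq\mathcal T(G)$, define
$$\langle x\rangle_{\mathcal F}=\max_{S,S'\in\mathcal F}\ \sum_{e\in S\triangle S'}|x_e| .$$
This is a seminorm, and it is monotone in $|x|$ and in $\mathcal F$.

### 2.3 Instance Optimality

**Definition 2.1.** Let $\mathrm{Box}(w,r)=\{u:\|u-w\|_\infty\le r\}$, and let
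$$\mathrm{OPT}(w,r)=\inf_{\mathcal A\ \varepsilon\text{-DP}}\ \sup_{u\in\mathrm{Box}(w,r)}\mathrm{err}(\mathcal A,u).$$
Let $\mathcal T_r$ be the union of $\mathcal B(u)$ over $u\in\mathrm{Box}(w,r)$, and write $\langle x\rangle_r=\langle x\rangle_{\mathcal T_r}$. Let $L\in\mathbb R^E$ have independent $\mathrm{Lap}(1)$ coordinates, and let $Y=1+|L|$. Set
$$H(r)=\ln|\mathcal T_r|,\qquad W(r)=\mathbb E\langle Y^\kappa\rangle_r ,$$
$$\Lambda(r)=\Big((\ln n)^{q-1}\int_r^\infty \frac{H(s)}{s^{q+1}}\,ds\Big)^{1/q}\ \text{ if }p>1,\qquad \Lambda(r)=\frac{\ln n}{r}\ \text{ if }p=1 .$$
We add the center $w$ as a subscript when necessary.

The function $\Lambda$ is nonincreasing. Since $H$ is nondecreasing and at most $\ln|\mathcal T(G)|$, we have
$$\Lambda(r/a)\le a\Lambda(r)\ \text{ for }a\ge1,\qquad \Lambda(r)\le \frac{(\ln n)^{1/p}(\ln|\mathcal T(G)|)^{1/q}}{r}. \tag{1}$$

**Theorem 2.2 (Main theorem).** For every $p\in[1,\infty]$ there are constants $c,C>0$ with the following property. For every $G$ and $\varepsilon\in(0,1]$, there is an $\varepsilon$-DP mechanism $\mathcal M$ such that, for all $w$ and $r>0$ with $\Lambda_w(r)\le c\varepsilon$,
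$$\sup_{u\in\mathrm{Box}(w,r/2)}\mathrm{err}(\mathcal M,u)\le C\big(\mathrm{OPT}(w,r)+1/\varepsilon\big).$$
It runs in near-linear time for $p=1$, and in expected time $\tilde O(mn^{0.1})$ for $p>1$.

*Proof.* Use Algorithm 3.1 for $p=1$ and Algorithm 6.3 otherwise. Let $u\in\mathrm{Box}(w,r/2)$. For $s\ge r/2$ we have $H_u(s)\le H_w(2s)$, so $\Lambda_u(r/2)\le2\Lambda_w(r)$. With $\rho=r/180$, (1) gives $\Lambda_u(\rho)\le180c\varepsilon$. For small $c$, Theorem 3.2 or 6.1 gives
$$\mathrm{err}(\mathcal M,u)\lesssim\big(1+W_u(15\rho)^{1/\kappa}\big)/\varepsilon .$$
By Theorem 4.1, $W_u(15\rho)^{1/\kappa}/\varepsilon\lesssim\mathrm{OPT}(u,r/2)\le\mathrm{OPT}(w,r)$. ∎

**Corollary 2.3.** Let $W_G=\mathbb E\langle Y^\kappa\rangle_{\mathcal T(G)}$. The optimal worst-case error on $G$ is $\Theta(W_G^{1/\kappa}/\varepsilon)$, and $\mathcal M$ attains it. For $p=1$ this is $\Theta(\ln|\mathcal T(G)|/\varepsilon)$.

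*Proof.* Apply Theorems 3.2, 4.1 and 6.1 with $r$ large enough that their hypotheses hold and $\mathcal T_r=\mathcal T(G)$. The additive term is absorbed because $W_G\ge2$. The formula for $p=1$ follows from Lemma 4.4. ∎

For $\ell_1$, the exponential mechanism has error at most $2\ln|\mathcal T(G)|/\varepsilon$ [HT25]. It is therefore universally optimal for that relation.

## 3 A Simple Mechanism for the $\ell_1$ Relation

In this section $p=1$. We show that Sealfon's mechanism pays only for trees that are optimal near the input.

**Algorithm 3.1** ([Sea16]). Return $\mathrm{MST}(w+L/\varepsilon)$.

**Theorem 3.2.** Algorithm 3.1 is $\varepsilon$-DP. If $\Lambda(r)\le\varepsilon/6$, its error at $w$ is at most $(W(r)+\sqrt2)/\varepsilon$.

*Proof.* The algorithm postprocesses the Laplace mechanism, so it is private. Let $T$ be its output and let $T^*=\mathrm{MST}(w)$. Then $\varepsilon\,\mathrm{gap}_w(T)\le\sum_{e\in T\triangle T^*}|L_e|$.

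If $\|L\|_\infty\le\varepsilon r$, both trees lie in $\mathcal T_r$, so the sum is at most $\langle Y\rangle_r$. The opposite event has probability at most $mn^{-6}\le m^{-2}$. By Cauchy–Schwarz, it contributes at most $(\mathbb E\|L\|_1^2)^{1/2}/m\le\sqrt2$ to the expected sum. ∎

## 4 Local Lower Bounds for MST

We now prove the lower bound, for all $p$ at once.

**Theorem 4.1.** If $\Lambda(r)\le\varepsilon$, then $\mathrm{OPT}(w,6r)\gtrsim W(r)^{1/\kappa}/\varepsilon$.

The proof needs three facts about trees, which we state here and prove in Section 5. It also needs a smoothing step, because privacy does not make the output probabilities differentiable.

**Lemma 4.2 (Rounding).** Obtain $v_0$ and $v_1$ by rounding each coordinate of $w$ to a nearest point of $10r\mathbb Z$ and of $5r+10r\mathbb Z$, respectively. Then $\mathcal B(v_i)\subseteq\mathcal T_{5r}$, and for all $x$,
$$\langle x\rangle_r\le\langle x\rangle_{\mathcal B(v_0)}+\langle x\rangle_{\mathcal B(v_1)} .$$

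**Lemma 4.3 (Signs).** Let $\mathcal B=\mathcal B(v)$ for some $v$. If $\xi$ has independent, symmetric, bounded coordinates, then $\mathbb E\max_{S\in\mathcal B}\xi(S)\ge\frac18\mathbb E\langle\xi\rangle_{\mathcal B}$.

**Lemma 4.4 (Moments).** For $s>0$, we have $H(s)\le\mathbb E\langle Y\rangle_s\lesssim H(5s)$. If $p>1$, then also
$$\sum_{l\ge0}(2^ls)^{-q}\,\mathbb E\langle Y^q\rangle_{2^ls}\lesssim\Lambda(s)^q. \tag{2}$$

**Lemma 4.5 (Smoothing).** For every $\varepsilon$-DP mechanism $\mathcal A$, there is a mechanism $\mathcal P$ with smooth output probabilities $P_T(u)$ such that $\|\nabla P_T\|_q\le2\varepsilon P_T$ and $\mathrm{err}(\mathcal P,u)\le e^3\,\mathrm{err}(\mathcal A,u)$ everywhere.

*Proof.* Let $A_T(u)=\Pr[\mathcal A(u)=T]$ and $f_T(u)=\sup_{u'}A_T(u')e^{-\varepsilon\|u-u'\|_p}$. Group privacy gives $A_T\le f_T\le e^\varepsilon A_T$. The triangle inequality gives $f_T(u)\le e^{\varepsilon\|u-u'\|_p}f_T(u')$.

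Convolve $f_T$ with a smooth probability density supported in the unit $\ell_p$ ball. The result $\tilde f_T$ still satisfies the last inequality, so $\|\nabla\tilde f_T\|_q\le\varepsilon\tilde f_T$. Also $e^{-\varepsilon}A_T\le\tilde f_T\le e^{2\varepsilon}A_T$. Hence $P_T=\tilde f_T/\sum_S\tilde f_S$ satisfies the gradient bound, and $P_T\le e^{3\varepsilon}A_T$. ∎

*Proof of Theorem 4.1.* Assume $W(r)>0$. By Lemma 4.2, we can choose $v\in\{v_0,v_1\}$ so that $\mathcal B=\mathcal B(v)$ satisfies
$$U:=\mathbb E\langle Y^\kappa\rangle_{\mathcal B}\ge W(r)/2 .$$
Then $|\mathcal B|\ge2$, so $U\ge2$. For a small constant $a>0$ depending only on $p$, put
$$\sigma=aU^{1/q}/\varepsilon,\qquad \psi(x)=\mathrm{clip}_r\big(\sigma\,\mathrm{sgn}(x)((1+|x|)^\kappa-1)\big),\qquad \xi=\psi(L).$$
The hard input is $v+\xi$, which lies in $\mathrm{Box}(w,6r)$.

*Step 1: the optimum gains $\Omega(\sigma U)$.* Let $\zeta=\sigma(Y^\kappa-1)-|\xi|\ge0$ be the amount lost by clipping. We claim that $\sigma\le r$ and $\mathbb E\langle\zeta\rangle_{\mathcal B}\lesssim a\sigma U$.

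If $p>1$, then (2) gives $U\le\mathbb E\langle Y^q\rangle_{5r}\lesssim(\varepsilon r)^q$. Thus $\sigma\lesssim ar$, and $\sigma\le r$ for small $a$. Since $(t-r)_+\le t^{q+1}/r^q$ for $t\ge0$, we have $\zeta\le\sigma^{q+1}Y^q/r^q$. Therefore $\mathbb E\langle\zeta\rangle_{\mathcal B}\lesssim\sigma(\varepsilon\sigma)^q=a^q\sigma U$.

If $p=1$, then $r/\sigma\ge(\ln n)/a>1$. Moreover, $\mathbb E\|\zeta\|_1=m\sigma e^{-r/\sigma}\le\sigma n^{2-1/a}\le9a\sigma$. This proves the claim.

We have $\mathbb E Y_e^\kappa\ge\mathbb E\sqrt{Y_e}=1.37\ldots>4/3$. By Jensen's inequality, $\mathbb E\langle Y^\kappa-1\rangle_{\mathcal B}\ge\frac13\langle\mathbf 1\rangle_{\mathcal B}$, and hence $\mathbb E\langle Y^\kappa-1\rangle_{\mathcal B}\ge U/4$. For small $a$, it follows that $\mathbb E\langle\xi\rangle_{\mathcal B}\ge\sigma U/8$. Lemma 4.3, applied to $-\xi$, yields
$$-\mathbb E\min_{S\in\mathcal B}\xi(S)\ge\sigma U/64. \tag{3}$$

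*Step 2: a private mechanism gains much less.* Fix an $\varepsilon$-DP mechanism and let $\mathcal P$ be its smoothing. Let $T=\mathcal P(v+\xi)$ and $g=\mathbb E\,\mathrm{gap}_v(T)$.

Define $k(x)=e^{|x|}\int_{|x|}^\infty\psi(t)e^{-t}dt$, so that $(k(x)e^{-|x|})'=-\psi(x)e^{-|x|}$. Integration by parts in $L_e$ gives, for every tree $S$,
$$\mathbb E\big[\xi_eP_S(v+\xi)\big]=\mathbb E\big[k(L_e)\psi'(L_e)\,\partial_eP_S(v+\xi)\big].$$
Since $\psi$ is $\sigma$-Lipschitz, $0\le k\le\sigma+|\psi|$. Where clipping is active, $\psi'=0$. Elsewhere, $\sigma+|\xi_e|=\sigma Y_e^\kappa$ and $0\le\psi'(L_e)\le\sigma Y_e^{\kappa-1}$. As $2\kappa-1=\kappa/p$, in both cases
$$0\le k(L_e)\psi'(L_e)\le\sigma^2(1+|\xi_e|/\sigma)^{1/p}.$$

Fix $R\in\mathcal B$ and let $M=\sum_{e\in T\triangle R}(1+|\xi_e|/\sigma)$. Using $\mathbb E\,\xi(R)=0$, Hölder's inequality and the gradient bound, we get
$$-\mathbb E\,\xi(T)\le\sum_S\sum_{e\in S\triangle R}\big|\mathbb E[\xi_eP_S(v+\xi)]\big|\le2\varepsilon\sigma^2\,\mathbb E\big[M^{1/p}\big].$$
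For $p=\infty$, read $M^{1/p}$ as $1$.

Under $v$, every improving swap gains at least $10r$. So $T$ is within $\mathrm{gap}_v(T)/(10r)$ swaps of a tree in $\mathcal B$. Each term of $M$ is at most $\min(Y_e^\kappa,2r/\sigma)$. Hence $M\le\langle Y^\kappa\rangle_{\mathcal B}+\mathrm{gap}_v(T)/\sigma$, and
$$\mathbb E\big[M^{1/p}\big]\le(U+g/\sigma)^{1/p}\le U^{-1/q}(U+g/\sigma).$$
We conclude that $-\mathbb E\,\xi(T)\le2a(\sigma U+g)$.

*Step 3: conclusion.* Compare $T$ with the lightest tree of $\mathcal B$ under $v+\xi$. For $a\le1/256$, Step 2 and (3) give
$$\mathbb E\,\mathrm{gap}_{v+\xi}(T)\ge g-2a(\sigma U+g)+\frac{\sigma U}{64}\ge\frac{\sigma U}{128}=\frac{aU^{1/\kappa}}{128\,\varepsilon}.$$
So $\mathcal P$ has at least this error at some point of $\mathrm{Box}(w,6r)$. Lemma 4.5 transfers the bound to the original mechanism. ∎

## 5 The Trees That Are Optimal Near an Input

This section proves Lemmas 4.2–4.4 and two further lemmas needed for the upper bound.

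### 5.1 Reduction to Two Matroids

*Proof of Lemma 4.2.* The inclusion holds because $\|v_i-w\|_\infty\le5r$. Call an edge $e$ *central* for $v\in\{v_0,v_1\}$ if $|v_e-w_e|\le2.5r$. Every edge is central for at least one rounding. It thus suffices to show that each $S\in\mathcal T_r$ agrees with some $S'\in\mathcal B(v)$ on all edges central for $v$.

Let $S\in\mathcal B(u)$ with $u\in\mathrm{Box}(w,r)$. Sort the edges by $u$, placing edges of $S$ first among ties, so that Kruskal's algorithm returns $S$. Now sort this list stably by $v$, and let $S'\in\mathcal B(v)$ be the new output.

Let $e$ be central. If $v_f<v_e$, then $w_f\le v_e-5r\le w_e-2.5r$, so $u_f<u_e$. Likewise, $v_f>v_e$ implies $u_f>u_e$. Hence $e$ has the same set of predecessors in both lists. Kruskal's algorithm takes $e$ exactly when these predecessors do not connect its endpoints. So $e\in S$ if and only if $e\in S'$. ∎

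For the next two proofs, fix $\mathcal B=\mathcal B(v)$ and $R\in\mathcal B$. Any independent set can be extended to a basis using elements of $R$. Thus the sets $S\setminus R$, for $S\in\mathcal B$, are exactly the independent subsets of $E\setminus R$. Dually, the sets $R\setminus S$ are exactly the subsets of $R$ that are independent in the dual matroid.

Both families are therefore matroids, and in particular closed under subsets. This implies
$$d(S,R)\le\log_2|\mathcal B|\qquad\text{for all }S,R\in\mathcal B, \tag{4}$$
which [HT25] observed for $\mathcal B=\mathcal T(G)$. For $x\ge0$, put $\mathrm{in}(x)=\max_{S\in\mathcal B}x(S\setminus R)$ and $\mathrm{out}(x)=\max_{S\in\mathcal B}x(R\setminus S)$. Then
$$\max\{\mathrm{in}(x),\mathrm{out}(x)\}\le\langle x\rangle_{\mathcal B}\le2\,\mathrm{in}(x)+2\,\mathrm{out}(x). \tag{5}$$

*Proof of Lemma 4.3.* Let $\Gamma=\mathbb E\max_{S\in\mathcal B}\xi(S)$. Averaging out the coordinates in $R$ by Jensen's inequality gives
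$$\Gamma\ge\mathbb E\max_{S\in\mathcal B}\xi(S\setminus R)=\mathbb E\,\mathrm{in}(\xi_+)\ge\tfrac12\mathbb E\,\mathrm{in}(|\xi|).$$
The equality uses closure under subsets. The last step uses symmetry and $|\xi|=\xi_++\xi_-$. Averaging out the other coordinates and subtracting $\mathbb E\,\xi(R)=0$ similarly gives $\Gamma\ge\mathbb E\,\mathrm{out}(\xi_-)\ge\frac12\mathbb E\,\mathrm{out}(|\xi|)$. Now apply (5). ∎

**Lemma 5.1 (Aligned sums).** Let $y\in\mathbb R^E$, and let $x_j=f_j(y)$ for finitely many nonnegative, nondecreasing functions $f_j$. Then $\sum_j\langle x_j\rangle_r\le8\langle\sum_jx_j\rangle_{5r}$.

*Proof.* In a matroid, the greedy algorithm run in decreasing order of $y$ maximizes all the $x_j$ simultaneously. So $\sum_j\mathrm{in}(x_j)=\mathrm{in}(\sum_jx_j)$, and likewise for $\mathrm{out}$. By (5), $\sum_j\langle x_j\rangle_{\mathcal B}\le4\langle\sum_jx_j\rangle_{\mathcal B}$. Add this over the two roundings of Lemma 4.2. ∎

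### 5.2 Width and the Number of Trees

*Proof of Lemma 4.4.* Let $\gamma$ have independent standard logistic coordinates. Barvinok and Samorodnitsky [BS07] proved that $\mathbb E\max_{S\in\mathcal F}\gamma(S)\ge\ln|\mathcal F|$ for every nonempty family $\mathcal F$ of subsets of $E$. (This follows by induction on $|E|$ from Jensen's inequality and the identity $\mathbb E\max(x,y+\gamma_e)=\ln(e^x+e^y)$.)

Subtracting $\gamma(R)$ for a fixed $R\in\mathcal T_s$ gives $H(s)\le\mathbb E\langle\gamma\rangle_s$. For $t\ge0$ we have $\Pr[|\gamma_e|>t]=2/(1+e^t)\le\Pr[Y_e>t]$. Hence $H(s)\le\mathbb E\langle Y\rangle_s$.

For the upper bounds, let $\mathcal B$ be either family given by Lemma 4.2 at radius $s$. We may assume $N=|\mathcal B|\ge2$, since otherwise its seminorm vanishes. We have $\mathbb Ee^{Y_e/2}=2\sqrt e$, so by (4),
$$\mathbb E\langle Y\rangle_{\mathcal B}\le2\ln\sum_{S,S'\in\mathcal B}\mathbb E\,e^{Y(S\triangle S')/2}\le2\ln\big(N^2(2\sqrt e)^{2\log_2N}\big)\lesssim\ln N\le H(5s).$$

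Now let $p>1$ and $\ell=1+2\ln m$. Then $Y^q\le\ell^{q-1}Y+Y^q\mathbf 1\{Y>\ell\}$. Since $\Pr[Y_e>\ell]=m^{-2}$, Cauchy–Schwarz shows that the last vector has expected $\ell_1$ norm $O(1)$. Adding over both families gives
$$\mathbb E\langle Y^q\rangle_s\lesssim(\ln n)^{q-1}H(5s).$$
Finally, $H(t)t^{-q}\le2^{q+1}\int_t^{2t}H(x)x^{-q-1}dx$. Summing over $t=5\cdot2^ls$ proves (2). ∎

### 5.3 Changing Few Weights

**Lemma 5.2.** Suppose $u$ and $u'$ agree outside $F\subseteq E$. Then $S=\mathrm{MST}(u)$ and $S'=\mathrm{MST}(u')$ satisfy $d(S,S')\le|F\cap(S\triangle S')|$.

*Proof.* Contract $S\cap S'$ and delete all edges outside $S\cup S'$. In the resulting multigraph, the tie-broken MSTs under $u$ and $u'$ are $S\setminus S'$ and $S'\setminus S$. Change the weights from $u$ to $u'$ one edge at a time. There are at most $|F\cap(S\triangle S')|$ changes, and each causes at most one swap. ∎

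## 6 Instance Optimality via Annealing

In this section $p>1$, so $1\le q<\infty$. We prove the remaining upper bound.

**Theorem 6.1.** Algorithm 6.3 is $\varepsilon$-DP and runs in expected time $\tilde O(mn^{0.1})$. There is $c'>0$, depending only on $p$, such that its error at $w$ is $O\big((1+W(15r)^{1/\kappa})/\varepsilon\big)$ whenever $\Lambda(r)\le c'\varepsilon$.

The mechanism repeats a trial that aims for error $b$ and is allowed to fail. Let $\beta=\varepsilon/184$ and $J=\lceil\log_2n\rceil+5$. Fix a public spanning tree $T_0$.

**Algorithm 6.2 (Trial with target $b>0$).** For $1\le j\le J$, define
$$\lambda_j=2^{j-J}\beta,\qquad c_j=b\,(\lambda_j/\beta)^q,\qquad t_j=(\lambda_j/\beta)^{q-1}.$$

1. Draw $\theta\sim\mathrm{Lap}(1/\beta)$.
2. For $j=1,\dots,J$, draw $\xi_j\in\mathbb R^E$ with independent $\mathrm{Lap}(1/\lambda_j)$ coordinates, and set
$$T_j=\mathrm{MST}\big(w+\xi_j+(4c_j+t_j\theta)z_{T_{j-1}}\big),\qquad d_j=d(T_j,T_{j-1}).$$
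3. Return $T_J$ if $\sum_jc_jd_j\le b$ and $\mathrm{gap}_{w+\theta z_{T_J}}(T_J)\le b$. Otherwise, fail.

**Algorithm 6.3 (The mechanism).** Draw $\pi\in(0,1]$ once, with density $21x^{20}$. For $i=1,2,\dots$, with probability $\pi$ run an independent trial with target $b_i=i^{20}/\beta$. Output the first tree returned.

**Lemma 6.4.** Let $\alpha_w(T)$ be the probability that a trial returns $T$ on input $w$. If $\|w'-w\|_p\le1$, then $\alpha_w(T)\le e^{8\beta}\alpha_{w'}(T)$.

*Proof.* We use one observation. If $\|x\|_\infty\le t$, then adding $x+2tz_T$ to weights $u$ does not decrease $u(S)-u(T)$ for any tree $S$. Indeed, $x(S)-x(T)\ge-2t\,d(S,T)$.

Fix trees $T_1,\dots,T_J=T$ with $\sum_jc_jd_j\le b$. Let $\Delta=w'-w$ and $\Delta_j=\mathrm{clip}_{t_j}\Delta$. Consider the translation
$$\theta'=\theta+2,\qquad \xi_j'=\xi_j-(\Delta-\Delta_j)+2t_j(z_{T_j}-z_{T_{j-1}}).$$
Passing from $(w,\theta,\xi)$ to $(w',\theta',\xi')$ adds $\Delta_j+2t_jz_{T_j}$ to the weights in round $j$. It adds $\Delta+2z_T$ to the weights in the final test. The MST in each round is almost surely unique. By the observation, if the first run produces this sequence and succeeds, then so does the second.

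The translation changes the logarithm of the noise density by at most
$$2\beta+\sum_j\lambda_j\|\Delta-\Delta_j\|_1+4\sum_j\lambda_jt_jd_j .$$
Since $\lambda_jt_j=\beta c_j/b$, the last term is at most $4\beta$.

For $p=\infty$, every $t_j$ is $1$ and the middle term vanishes. For $p<\infty$, an edge $e$ is clipped only in rounds with $\lambda_j<\beta|\Delta(e)|^{p-1}$. The $\lambda_j$ double, so the middle term is at most $2\beta\sum_e|\Delta(e)|^p\le2\beta$.

The total is at most $8\beta$. Summing over sequences proves the lemma. ∎

**Lemma 6.5.** There is $K\ge1$, depending only on $p$, such that a trial succeeds with probability at least $1/7$ whenever $\Lambda(r)\le\beta/K$ and $(\beta b)^\kappa\ge K\,W(15r)$.

*Proof.* The event $0\le\theta\le1/\beta$ has probability $(1-1/e)/2>2/7$. Condition on such a $\theta$. Put $\nu_j=\xi_j+t_j\theta z_{T_{j-1}}$ and $Y_j=1+\lambda_j|\xi_j|$. Then $|\nu_j|\le Y_j/\lambda_j$, and the vector $Y_j$ is distributed as $Y$. Define
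$$T_j^{(s)}=\mathrm{MST}\big(w+4c_jz_{T_{j-1}}+\mathrm{clip}_s\nu_j\big),\qquad S_j=T_j^{(c_j)},\qquad S_0=\mathrm{MST}(w).$$
Let $\delta_j=d(S_j,T_j)$ and $Z=\sum_{j=1}^Jc_j\delta_j$. Thus $Z$ measures the effect of noise that is large compared with the penalty.

*Step 1: the trial succeeds if $Z\le2^{-q-4}b$.* Comparing $S_j$ with $S_{j-1}$ under the weights that define $S_j$ gives
$$w(S_j)+4c_jd(S_j,T_{j-1})\le w(S_{j-1})+4c_j\delta_{j-1}+2c_jd(S_j,S_{j-1}).$$
By the triangle inequality, $d(S_j,S_{j-1})\le d(S_j,T_{j-1})+\delta_{j-1}$ and $d_j\le d(S_j,T_{j-1})+\delta_j$. Therefore
$$w(S_j)+c_jd_j\le w(S_{j-1})+6c_j\delta_{j-1}+c_j\delta_j .$$
We sum over $j$, using $c_{j+1}=2^qc_j$, $\delta_0\le n$ and $c_1\le b/(16n)$:
$$\mathrm{gap}_w(S_J)+\sum_jc_jd_j\le\tfrac38b+7\cdot2^qZ\le b .$$
Since $c_J=b$, we have $\delta_J\le Z/b<1$, so $S_J=T_J$. Since $\theta\ge0$, adding $\theta z_{T_J}$ to $w$ does not increase the gap of $T_J$. Both tests therefore pass.

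*Step 2: $Z$ is small in expectation.* For $s\ge c_j$ we have $T_j^{(s)}\in\mathcal T_{3s}$. To see this, subtract $2c_j$ from all of its defining weights. So for $c_j\le s\le s'$, Lemma 5.2 gives
$$d\big(T_j^{(s)},T_j^{(s')}\big)\le\big\langle\mathbf 1\{Y_j>\lambda_js\}\big\rangle_{3s'} .$$

Let $s_l=2^lr$. Raise the clipping level from $c_j$ through all the values $s_l>c_j$. This eventually turns $S_j$ into $T_j$, and so
$$\delta_j\le\big\langle\mathbf 1\{Y_j>\lambda_jc_j\}\big\rangle_{3r}+\sum_{l\ge0}\big\langle\mathbf 1\{Y_j>\lambda_js_l\}\big\rangle_{6s_l}.$$
The initial move is covered by the first term if $c_j<r$, and by the $l$-th summand if $s_l\le c_j<s_{l+1}$.

The right side depends only on $Y_j$. When taking expectations, we may thus replace every $Y_j$ by the same vector $Y$. The condition $y>\lambda_jc_j$ means $c_j<b\,(y/(\beta b))^\kappa$, and $y>\lambda_js$ means $c_j<b\,(y/(\beta s))^q$. Since the $c_j$ at least double,
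$$\sum_jc_j\mathbf 1\{Y>\lambda_jc_j\}\le\frac{2b\,Y^\kappa}{(\beta b)^\kappa},\qquad \sum_jc_j\mathbf 1\{Y>\lambda_js\}\le\frac{2b\,Y^q}{(\beta s)^q}.$$
Lemma 5.1 moves the sums over $j$ inside the seminorms. Together with (2), this gives
$$\frac{\mathbb EZ}{b}\le\frac{16\,W(15r)}{(\beta b)^\kappa}+16\sum_{l\ge0}\frac{\mathbb E\langle Y^q\rangle_{30s_l}}{(\beta s_l)^q}\lesssim\frac1K+\Big(\frac{\Lambda(r)}\beta\Big)^q\le\frac2K .$$
For large $K$, Markov's inequality gives $Z\le2^{-q-4}b$ with conditional probability at least $1/2$. ∎

A trial with a small target may succeed by luck. The next lemma shows that its output is accurate even then.

**Lemma 6.6.** Suppose $\Lambda(r)\le\beta$. If a trial returns $T$, then
$$\beta\,\mathrm{gap}_w(T)\lesssim\beta b+W(r)^{1/\kappa}+|\beta\theta|^{q+1}.$$

*Proof.* Let $T^*=\mathrm{MST}(w)$. The final test gives $\mathrm{gap}_w(T)\le b+\theta\,d(T,T^*)$, so we may assume $\theta>0$.

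Starting from $T$, perform swaps that gain more than $2\theta$ under $w$ until none remains. There are at most $\mathrm{gap}_w(T)/(2\theta)$ of them. The resulting tree $S$ is an MST under $w+2\theta z_S-\theta\mathbf 1$, so $S\in\mathcal T_\theta$ and $d(S,T^*)\le\frac12\langle\mathbf 1\rangle_\theta$. Substituting and rearranging gives
$$\mathrm{gap}_w(T)\le2b+\theta\langle\mathbf 1\rangle_\theta .$$
If $\theta\le r$, then $\langle\mathbf 1\rangle_\theta\le W(r)$, and Young's inequality gives $\beta\theta\,W(r)\le(\beta\theta)^{q+1}+W(r)^{1/\kappa}$. If $\theta>r$, then (2) gives $\langle\mathbf 1\rangle_\theta\lesssim(\theta\Lambda(\theta))^q\le(\beta\theta)^q$. ∎

*Proof of Theorem 6.1.* For privacy we follow the argument of [CLNSS23]. Let $\alpha_i(T)$ be the probability that a trial with target $b_i$ returns $T$, and let $a_i=\sum_T\alpha_i(T)$. Primes refer to a neighboring input. The mechanism stops at index $i$ with output $T$ with probability
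$$\int_0^121x^{21}\,\alpha_i(T)\prod_{l<i}(1-xa_l)\,dx .$$
By Lemma 6.4, $\alpha_i(T)\le e^{8\beta}\alpha_i'(T)$ and $a_l\ge e^{-8\beta}a_l'$. Substitute $x=e^{8\beta}x'$ and extend the range of $x'$ to $[0,1]$. This bounds the integral by $e^{23\cdot8\beta}=e^\varepsilon$ times its primed counterpart.

For the error, take $c'=1/(184K)$ and write $W=W(15r)$. By Lemma 6.5, every trial from some index $i_0$ onward succeeds with probability at least $1/7$, where $i_0^{20}\lesssim1+W^{1/\kappa}$. Given $\pi$, the stopping index $\tau$ is therefore dominated by $i_0$ plus a geometric variable with parameter $\pi/7$. Since $\mathbb E\pi^{-20}=21$,
$$\mathbb E\,\tau^{20}\lesssim1+W^{1/\kappa}. \tag{6}$$

Let $\theta_i$ be the value of $\theta$ at index $i$, drawn even if that trial is skipped. It is independent of the event $\tau\ge i$, so
$$\mathbb E|\beta\theta_\tau|^{q+1}\le\sum_i\Pr[\tau\ge i]\;\mathbb E|\beta\theta_i|^{q+1}\lesssim\mathbb E\,\tau .$$
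As $\beta b_\tau=\tau^{20}$, Lemma 6.6 and (6) give the error bound.

For the running time, (1) shows that every input satisfies $\Lambda(r)\le c'\varepsilon$ for some $r$. At every radius, $W\le2n\,\mathbb E\max_eY_e^\kappa\lesssim n(\ln n)^\kappa$. So (6) gives $\mathbb E\,\tau\lesssim(n^2\ln n)^{1/20}$. Each trial computes $O(\log n)$ MSTs. ∎

## 7 Separations and Limits

We end by comparing our guarantee with the earlier one, and by showing that two natural strengthenings of it are false.

**Claim 7.1.** Let $p=\infty$. There are inputs on which the exponential mechanism of [HT25] has error $\Omega(n^2/\varepsilon)$ and Algorithm 6.3 has error $O(1/\varepsilon)$. There are also graphs on which the former misses universal optimality by a factor $\Omega(\sqrt{\log n})$.

*Proof.* That mechanism samples $T$ with probability proportional to $e^{-\lambda w(T)}$, where $\lambda=\Theta(\varepsilon/D)$. Let $G$ consist of $k$ triangles sharing a vertex, so $D=k$. Give one edge of each triangle weight $h=Ak/\varepsilon$ for a large constant $A$, and give the other edges weight $0$. The exponential mechanism keeps each heavy edge with constant probability, so its error is $\Omega(k^2/\varepsilon)$.

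On this input $H(s)=0$ for $s<h/2$, and $H(s)\le k\ln3$ for all $s$. So $\Lambda(r)\le2k(\ln3)/h\le c'\varepsilon$ for every $r$. Theorem 6.1 with $r<h/30$ gives error $O(1/\varepsilon)$.

For the second statement, attach a cycle of length $\ell=\lceil e^{k^2}\rceil$ at the shared vertex. Then $W_G=O(k+\sqrt{\ln\ell})=O(k)$, so the optimal error is $O(k^2/\varepsilon)$. Give one cycle edge weight $(\ln\ell)/\lambda=\Theta(k^3/\varepsilon)$ and all other edges weight $0$. The exponential mechanism keeps this edge with probability $(\ell-1)/(2\ell-1)\ge1/3$. It thus loses a factor $\Omega(k)=\Omega(\sqrt{\log n})$. ∎

**Claim 7.2.** On $K_n$, Theorem 2.2 applies to every $w$ with $r_0=n^{1/q}\ln n/(c\varepsilon)$. If $r=o(r_0)$, no $\varepsilon$-DP mechanism has error $O(\mathrm{OPT}(w,r)+1/\varepsilon)$ at every $w$.

*Proof.* The first statement follows from (1). For the second, the mechanism that always outputs $\mathrm{MST}(w)$ shows that $\mathrm{OPT}(w,r)\le2nr$.

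Now join vertex $2$ to vertex $1$, and join each vertex $i\ge3$ to one of $2,\dots,i-1$ by the edge with the largest $Y_e$. Comparing this tree with the star at vertex $1$ gives $W_G\gtrsim n(\ln n)^\kappa$. By Corollary 2.3, every mechanism has error $\Omega(nr_0)$ at some $w$. ∎

The last claim explains why the benchmark uses boxes even for $p=1$.

**Claim 7.3.** Let $p=\varepsilon=1$, let $G$ be the $n$-cycle, and let $k$ be an integer with $\ln n\le k=n^{o(1)}$. Every $1$-DP mechanism has error $\Omega(\ln n)$ at some $w$ for which another $1$-DP mechanism has error $O(\ln k)=o(\ln n)$ on the whole ball $\|u-w\|_1\le k$.

*Proof.* A tree is determined by the edge it omits. Let $h=\lfloor\ln(n/(4k))\rfloor$ and $w=h\mathbf 1_F$ for a uniformly random $k$-set $F$. Zeroing a uniformly random member of $F$ moves $w$ by $h$, and that member is uniform among the zero-weight edges of the result. By group privacy, the omitted edge lies in $F$ with probability at most $ke^h/(n-k)\le1/2$. So the error is at least $h/2$ for some $F$.

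For this $F$, the competitor omits $e$ with probability proportional to $\exp(u_e+3\ln k\cdot\mathbf 1_F(e))$. It is $1$-DP, because every partial derivative of its log-probabilities lies in $[-1,1]$.

Let $\|u-w\|_1\le k$ and $F^+=F\cup\{e:u_e>1\}$. Then $|F^+|\le2k$, and some $f\in F$ has $u_f\ge h-1$. So $F^+$ contains a heaviest edge. The competitor omits an edge outside $F^+$ with probability $O(k^{-2})$, at cost at most $h+k\le2k$. Conditioned on omitting an edge of $F^+$, its expected error is at most $\ln(2k)+3\ln k$. ∎

## References

- [AD20] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
- [BS07] A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007. arXiv:math/0302177.
- [CDFZ24] R. Chandra, M. Dinitz, C. Fan, Z. Zou. Differentially private algorithms for graph cuts: a shifting mechanism approach and more. arXiv:2407.06911.
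- [CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [FMST24] V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. NeurIPS 2024.
- [HLY21] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.
- [HT25] R. Hladík, J. Tětek. Near-universally-optimal differentially private minimum spanning trees. FORC 2025. arXiv:2404.15035.
- [IPR26] J. Imola, R. Pagh, L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.
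- [LT19] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.
- [PRWZ25] R. Pagh, L. Retschmeier, H. Wu, H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. PODS 2025.
- [Sea16] A. Sealfon. Shortest paths and distances with differential privacy. PODS 2016.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
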